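# The exact tail of the number of points per interval for Hawkes processes with a bounded non-increasing reproduction function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N$ be the number of points of a stationary subcritical Hawkes process in a fixed bounded set of positive measure. When the reproduction function is bounded and non-increasing, we prove that $\mathbb P(N=n)\sim \ell(n)\,n^{\gamma-1}e^{-z_cn}$. The rate $z_c$ depends on the set, whereas the exponent $\gamma$ is explicit and does not. The slowly varying factor $\ell$ has a finite positive limit if the reproduction function has a first moment, and tends to zero otherwise. Given $N=n$, the shares of the different families converge to a Poisson–Dirichlet law, and the large families were founded a time of order $\log n$ earlier. An example with delayed reproduction shows that the formula for $\gamma$ can fail without monotonicity.

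*Mathematics Subject Classification:* 60G55, 60J80, 60F10.

*Key words and phrases:* Hawkes process, exact tail asymptotics, Volterra equation, Poisson–Dirichlet distribution.

## Introduction

Reynaud-Bouret & Roy (2007) bounded the tail of the number of points of a Hawkes process in an interval. They did so by following the Laplace transform of one cluster as its ancestor recedes into the past. If $p<1$ is the mean number of children, their argument covers the exponents $z\le p-1-\log p$, for which the whole cluster has an exponential moment. Exponential moments were later obtained in greater generality by Hansen, Reynaud-Bouret & Rivoirard (2015) and Leblanc (2024). The large deviations of Bordenave & Torrisi (2007) and the precise deviations of Gao & Zhu (2021) concern an interval that grows with the number of points, and use the same range of exponents.

We keep the interval fixed and ask how it becomes overcrowded. What is the exact probability of seeing $n$ points, how many families supply them, and when were these families founded? To our knowledge, these questions have not been treated. The answer is decided at an exponent strictly larger than $p-1-\log p$.

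Two earlier results resemble ours. Kanazawa & Sornette (2020) found, by field-theoretic computations, an intermediate power law for the intensity of a nearly critical Hawkes process; its exponent agrees with the limit of ours as $p\to1$. For populations with a constant birth rate, Kendall (1948) and Lambert (2011) obtained from explicit formulas a logarithmic series for the sizes of the living families. Here $p<1$ is arbitrary and no such formula is used. We first set up the notation.

### Families seen through a window

Let $\lambda>0$, and let $h\ge0$ vanish on $(-\infty,0]$, with $p=\int h\in(0,1)$. Put $\bar\mu(t)=\int_t^\infty h$. Ancestors arrive according to a Poisson process of rate $\lambda$ on $\mathbb R$. An individual born at $s$ has children according to a Poisson process of intensity $h(\cdot-s)$. All the births together form the stationary Hawkes process $N^h$ (Hawkes & Oakes 1974). Our main assumption is

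**(M)** $h$ is bounded and non-increasing on $(0,\infty)$.

It covers the exponential, uniform and Omori (power law) reproduction functions.

Fix a bounded Borel set $B$ of measure $|B|>0$ and let $N=N^h(B)$. By stationarity we take $B\subset[-T,0]$, and we put $b(t)=\mathbb 1_B(-t)$. Let $Z_t$ be the number of points in $B$ of a family whose ancestor is born at $-t$, so that $Z_t=0$ for $t<0$. The numbers of families with exactly $n$ points in $B$, for $n\ge1$, are independent Poisson variables with means
$$\nu_n=\lambda\int_0^\infty\mathbb P(Z_t=n)\,dt .$$

Write $g_z(t)=\mathbb E(e^{zZ_t})$ and $w_z=g_z-1$. The exponential formula for Poisson processes gives
$$g_z=e^{u_z},\qquad u_z=zb+h*w_z, \tag{0.1}$$
$$L(z):=\log\mathbb E(e^{zN})=\sum_{n\ge1}\nu_n(e^{zn}-1)=\lambda\int_0^\infty w_z . \tag{0.2}$$
For $z\ge0$, the function $u_z$ is the smallest $U\ge0$ such that $U\ge zb+h*(e^U-1)$. Indeed, counting only the first generations gives the iterates of this map started from $0$. We set
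$$z_c=\sup\{z\ge0:\ L(z)<\infty\},$$
a number which does not depend on $\lambda$.

### The dual reproduction function

Let $q>1$ solve $qe^{-q}=pe^{-p}$. The function $k=(q/p)h$ is a supercritical reproduction function. Define $\kappa>0$, $w_*$ and $\gamma$ by
$$\int_0^\infty e^{-\kappa t}k(t)\,dt=1,\qquad w_*=\frac{q-p}{p},\qquad \gamma=\frac{\lambda w_*}{\kappa}. \tag{0.3}$$
None of these numbers involves $B$. Under (M), and for fixed $B$, we prove that
$$\nu_n\sim\frac{\gamma}{n}\,e^{-z_cn},\qquad \mathbb P(N=n)\sim\ell(n)\,n^{\gamma-1}e^{-z_cn},$$
with $\ell$ slowly varying. Given $N=n$, the families share the points in proportions which are asymptotically Poisson–Dirichlet with parameter $\gamma$. The ancestors of the large families were born about $\kappa^{-1}\log n$ before the window.

The first section studies one cluster for $z$ at and near $z_c$. The second derives the results above and finds the behaviour of $\ell$. The third gives reproduction functions, not monotone, for which the tail is smaller than (0.3) predicts. The positive constants $c,C$ may depend on $\lambda,h,B$ and may change from line to line.

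## 1 Study of one cluster at the critical exponent

### 1.1 The critical solution

The first two lemmas do not use monotonicity.

**Lemma 1.1.** *Assume that $h$ is bounded. If $z\ge0$, $u_z$ is bounded and $\limsup_{t\to\infty}pg_z(t)<1$, then $z<z_c$.*

*Proof.* Take $t_0$ and $p_1<1$ such that $pg_z\le p_1$ on $[t_0,\infty)$. Let $\varphi(t)=e^{\alpha\min(t,t_0)}\mathbb 1_{t\ge0}$. Splitting the convolution at $t_0$ gives
$$h*(g_z\varphi)\le p_2\varphi,\qquad p_2=p_1+\|h\|_\infty\|g_z\|_\infty/\alpha .$$
Choose $\alpha$ such that $p_2<1$, and then $\eta>0$ such that $p_3=p_2e^{\eta\|\varphi\|_\infty}<1$. We have $h*(g_z(e^{\eta\varphi}-1))\le p_3\eta\varphi$. Hence $U=u_z+\eta\varphi$ satisfies $U\ge z'b+h*(e^U-1)$ with $z'=z+(1-p_3)\eta$.

It follows that $u_{z'}\le U$. So $u_{z'}$ is bounded and $pg_{z'}\le p_3$ on $[t_0,\infty)$. Since $w_{z'}\le g_{z'}u_{z'}$, for every $R$,
$$\int_0^Ru_{z'}\le z'|B|+p\int_0^Rw_{z'}\le C+p_3\int_0^Ru_{z'} .$$
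Thus $u_{z'}$ and $w_{z'}$ are integrable, and $z_c\ge z'>z$. ∎

For $z=p-1-\log p$, comparison with the constant $\log(1/p)$ gives $g_z\le1/p$. Then $u_z\le1-p<\log(1/p)$ on $(T,\infty)$, and the lemma shows that
$$z_c>p-1-\log p. \tag{1.1}$$

**Lemma 1.2.** *Assume that $h\ge c_0>0$ on $(D-\delta,D+\delta)$, where $D\ge\delta>0$. Let $K>0$ satisfy $\delta(e^{c_0K}-1)\ge K$. Then $z_c<\infty$, and $\int_Iw_{z_c}\le K$ for every interval $I$ of length $\delta$.*

*Proof.* Let $z\ge0$. If $\int_Iw_z\ge K$, then $u_z\ge c_0K$ on $I+D$, so that $\int_{I+D}w_z\ge K$. Iterating gives $L(z)=\infty$. Therefore $\int_Iw_z<K$ for all $I$ when $z<z_c$. As $w_z\ge(e^z-1)b$, this forces $z_c<\infty$. Monotone convergence gives the bound at $z_c$. ∎

**From now until the end of Section 2 we assume (M).** We write $u,g,w$ for $u_{z_c},g_{z_c},w_{z_c}$, and we fix $c_0,\delta>0$ with $h\ge c_0$ on $(0,2\delta)$. Lemma 1.2 shows that $u$ is bounded, since $u\le z_c+K\sum_{j\ge0}h(j\delta+)$.

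After changing $h$ on a countable set, $h(t)=\rho((t,\infty))$ for a finite measure $\rho$ on $(0,\infty)$. If $f$ is locally bounded and vanishes on $(-\infty,0)$, then $h*f(t)=\int\rho(dr)\int_{t-r}^tf$. So $h*f$ is locally Lipschitz, and almost everywhere
$$(h*f)'(t)=\int\big(f(t)-f(t-r)\big)\rho(dr). \tag{1.2}$$

The next proposition explains why the window disappears from $\gamma$. The energy identity in its proof comes from the theory of Volterra equations with monotone kernels (Londen 1973).

**Proposition 1.3.** *As $t\to\infty$, $u(t)\to q-p$. Equivalently, $g(t)\to q/p$.*

*Proof.* On $(T,\infty)$ we have $u=h*w$ and $(e^u-u)'=wu'$. Applying (1.2) to $w$ and to $w^2$ gives
$$\int\big(w(t)-w(t-r)\big)^2\rho(dr)=\frac{d}{dt}\Big[2(e^u-u)-h*w^2\Big](t).$$
The bracket is bounded, so the left side is integrable on $(T,\infty)$. By (1.2) and the Cauchy–Schwarz inequality, $u'\in L^2(T,\infty)$.

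Hence $w(t)-w(t-s)\to0$ for every $s$, and by dominated convergence
$$u(t)-p(e^{u(t)}-1)=\int h(s)\big(w(t-s)-w(t)\big)ds\to0 .$$
The equation $x=p(e^x-1)$ has only the roots $0$ and $q-p$. Being continuous and bounded on $(T,\infty)$, $u$ converges to one of them. The limit $0$ is excluded by Lemma 1.1. ∎

### 1.2 Growth of the tilted cluster

Define the tilted law $\mathbb P^*(Z_t=n)=e^{z_cn}\mathbb P(Z_t=n)/g(t)$. For complex $z$ with $\operatorname{Re}z<z_c$, equation (0.1) still holds and reads
$$u_z=zb+\sum_{n\ge1}(e^{zn}-1)\pi_n,\qquad \pi_n=h*\mathbb P(Z_\cdot=n)\ge0 .$$
Put $m_z=\partial_zu_z$ and $v_z=\partial_z^2u_z$. For each such $z$ these functions of $t$ are bounded, because $g$ is. They are integrable, because $\int\pi_n=p\nu_n/\lambda$. They satisfy
$$m_z=b+h*(g_zm_z),\qquad v_z=h*\big(g_z(v_z+m_z^2)\big). \tag{1.3}$$

Let $m$ and $v$ be their increasing limits as $z\uparrow z_c$ along the real axis. By Gronwall's lemma, $m$ and $v$ are locally bounded, and they satisfy (1.3) at $z_c$. They are the mean and variance of $Z_t$ under $\mathbb P^*$. Since the $\pi_n$ are non-negative, $|m_z|\le m$ and $|v_z|\le v$.

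We use a theorem of Deny (1960). If $k\ge0$ is integrable and not almost everywhere zero, every non-negative continuous solution of $M=k*M$ on $\mathbb R$ is a linear combination of the functions $e^{\alpha s}$ with $\alpha$ real and $\int e^{-\alpha t}k(t)dt=1$.

**Proposition 1.4.**

1. *As $t\to\infty$, $m(t+s)/m(t)\to e^{\kappa s}$, locally uniformly in $s$.*
2. *For $t\ge T+1$ and $s\le t$, $m(s)\le Ce^{-\kappa(t-s)/2}m(t)$.*
3. *$v\le C(1+m^2)$.*

*Proof.* On $(T,\infty)$ the function $m$ is continuous, and it is positive because $m\ge\sum_jh^{*j}*b$. By (1.2), $m'\le Cm$ there.

As $q>1$, Proposition 1.3 provides $R$ and $t_0>T+R$ such that $\int_0^Rh(r)g(t-r)dr>1$ for $t\ge t_0$. Then $m(t)>\min_{[t-R,t]}m$ for $t\ge t_0$. So for $t\ge s\ge t_0$, the minimum of $m$ over $[s-R,t]$ is not attained in $[s,t]$, and
$$m(t)\ge\min_{[s-R,s]}m\ge e^{-CR}m(s).$$
Thus $m(s)\le Cm(t)$ whenever $s\le t$ and $t\ge t_0$. Now (1.2) gives $|m'|\le Cm$ on $[t_0,\infty)$.

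By the Arzelà–Ascoli theorem, every sequence $t_j\to\infty$ has a subsequence along which $m(t_j+\cdot)/m(t_j)$ converges locally uniformly. The limit $M$ satisfies $M(0)=1$ and, by dominated convergence, $M=k*M$. Deny's theorem gives $M(s)=e^{\kappa s}$, which proves 1. Assertion 2 follows, since $m(t-1)\le e^{-\kappa/2}m(t)$ for large $t$.

By 1, 2 and dominated convergence,
$$\frac{h*(g(1+m^2))(t)}{1+m(t)^2}\longrightarrow\theta:=\int e^{-2\kappa r}k(r)dr<1 .$$
So this ratio is at most some $\theta'<1$ for $t\ge t_1$. By (1.3), the finite quantity $S_t=\sup_{[0,t]}v/(1+m^2)$ satisfies $S_t\le\max\{S_{t_1},\theta'(S_t+1)\}$. This proves 3. ∎

For $\varepsilon>0$ define
$$\tau(\varepsilon)=\inf\{t\ge T+1:\ m(t)\ge1/\varepsilon\}.$$
Then $m(\tau(\varepsilon))=1/\varepsilon$ for small $\varepsilon$, and $m(\tau(\varepsilon))\le C/\varepsilon$ for $\varepsilon\le4$. By Proposition 1.4, as $\varepsilon\to0$,
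$$\tau(\varepsilon)\sim\kappa^{-1}\log(1/\varepsilon),\qquad \tau(\varepsilon/x)-\tau(\varepsilon)\to\kappa^{-1}\log x, \tag{1.4}$$
locally uniformly in $x>0$.

### 1.3 Return to the subcritical regime

We now show that a complex perturbation $\zeta$ of $z_c$ makes the equations (1.3) contracting shortly after time $\tau(|\zeta|)$. Let
$$\Omega=\{\zeta:\ 0<\operatorname{Re}\zeta\le1,\ |\operatorname{Im}\zeta|\le\pi\}.$$

**Proposition 1.5.** *For every $p'\in(p,1)$ there is $R$ such that $p\,|g_{z_c-\zeta}(t)|\le p'$ for all $\zeta\in\Omega$ and all $t\ge\tau(|\zeta|)+R$.*

*Proof.* Write $z=z_c-\zeta$ and $\tau=\tau(|\zeta|)$. Put $\varphi(t)=g_z(t)/g(t)=\mathbb E^*(e^{-\zeta Z_t})$ and $a=u-\operatorname{Re}u_z$. Then $|\varphi|=e^{-a}\le1$, and (0.1) gives
$$a\ge h*\big(g(1-\operatorname{Re}\varphi)\big)\ge h*\big(g(1-e^{-a})\big). \tag{1.5}$$

We first find $\sigma\in[0,\tau]$ such that
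$$\int_{\sigma-\delta}^\sigma(1-\operatorname{Re}\varphi)\ge c, \tag{1.6}$$
with $c$ independent of $\zeta$. By Proposition 1.4, $\mathbb E^*(Z_t^2)\le C_1m(t)^2$ for $t\ge T+1$. For $\operatorname{Re}x\ge0$ we have $|e^{-x}-1+x|\le|x|^2/2$. So if $|\zeta|m(t)\le1/C_1$, then $|1-\varphi(t)|\ge|\zeta|m(t)/2$, and
$$1-\operatorname{Re}\varphi(t)\ge\tfrac12|1-\varphi(t)|^2\ge\tfrac18|\zeta|^2m(t)^2 .$$
Fix $s_0>0$ with $2e^{-\kappa s_0}\le1/C_1$. By Proposition 1.4(1), (1.6) holds with $\sigma=\tau-s_0$ as soon as $|\zeta|$ is smaller than some $\zeta_0$.

If $|\zeta|\ge\zeta_0$, then $1-\operatorname{Re}e^{-\zeta}\ge c$. When $b(t)=1$, the event that the ancestor is childless gives $\mathbb P^*(Z_t=1)\ge e^{-p}/\|g\|_\infty$. So (1.6) holds for any fixed $\sigma\in[0,T]$ with $\int_{\sigma-\delta}^\sigma b>0$.

By (1.5) and (1.6), $a\ge c$ on $(\sigma,\sigma+\delta]$. Repeated use of (1.5) bounds $a$ from below on each $(\sigma,\sigma+j\delta]$ by a positive constant depending on $j$ but not on $\zeta$.

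It remains to amplify this bound. Fix $q'\in(1,q)$. Choose $0<r_1<R_1\le t_0$ such that
$$\int_{r_1}^{R_1}h(r)g(t-r)\,dr\ge q'\qquad(t\ge t_0).$$
Let $\Psi(x)=q'(1-e^{-x})$ and let $x'$ be its positive fixed point. Suppose that $a\ge\alpha$ on $(t_1-R_1,t_1]$, with $t_1\ge t_0$ and $0<\alpha\le x'$. Using (1.5) on successive intervals of length $r_1$, we get $a\ge\Psi(\alpha)\ge\alpha$ on $(t_1,\infty)$.

We start from $t_1=\sigma+t_0$, with $\alpha$ independent of $\zeta$, and iterate. This gives $a\ge\Psi^{\circ j}(\alpha)$ on $(\sigma+t_0+jR_1,\infty)$. Now $\Psi^{\circ j}(\alpha)\to x'$ as $j\to\infty$, and $x'\to q-p$ as $q'\to q$. Since $u(t)\to q-p$, suitable $q'$, $j$ and $R$ give $\operatorname{Re}u_z=u-a\le\log(p'/p)$ on $[\sigma+R,\infty)$. ∎

**Proposition 1.6.** *For $\zeta\in\Omega$ and $z=z_c-\zeta$,*
$$\int|m_z|\le\frac{C}{|\zeta|},\qquad|L'(z)|\le\frac{C}{|\zeta|},\qquad|L''(z)|\le\frac{C}{|\zeta|^2}.$$

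*Proof.* Fix $p'$ and $R$ as above and let $\sigma=\tau(|\zeta|)+R$, so that $m(\sigma)\le C/|\zeta|$. Apply Young's inequality to (1.3), splitting at $\sigma$. For $j=1,2$,
$$\|m_z\|_j\le\|b\|_j+C\|m\mathbb 1_{[0,\sigma]}\|_j+p'\|m_z\|_j,$$
and
$$\|v_z\|_1\le C\int_0^\sigma v+C\|m_z\|_2^2+p'\|v_z\|_1 .$$
All these norms are finite. Proposition 1.4 therefore gives $\|m_z\|_j\le C/|\zeta|$ and $\|v_z\|_1\le C/|\zeta|^2$. Finally, $L'(z)=\lambda\int g_zm_z$ and $L''(z)=\lambda\int g_z(v_z+m_z^2)$, with $|g_z|\le g\le C$. ∎

### 1.4 The transition profile

**Proposition 1.7.** *There is a unique bounded continuous $\Phi\ge0$ on $\mathbb R$ such that*
$$\Phi=k*(1-e^{-\Phi}),\qquad\sup_s\,e^{-2\kappa s}|\Phi(s)-e^{\kappa s}|<\infty. \tag{1.7}$$
*It is non-decreasing, with limits $0$ and $q-p$. For every $x>0$, locally uniformly in $s$,*
$$(u-u_{z_c-x\varepsilon})(\tau(\varepsilon)+s)\longrightarrow\Phi(s+\kappa^{-1}\log x)\qquad(\varepsilon\to0).$$

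*Proof.* For two solutions of (1.7), the number $S=\sup_se^{-2\kappa s}|\Phi(s)-\tilde\Phi(s)|$ is finite and satisfies $S\le\theta S$. So $S=0$.

Let $d=u-u_{z_c-x\varepsilon}$. For small $\varepsilon$ we have $0\le d\le u$. On $(T,\infty)$ we have $d=h*(g(1-e^{-d}))$, so $d$ is Lipschitz there, uniformly in $\varepsilon$, by (1.2). Taylor's formula gives $|d-x\varepsilon m|\le x^2\varepsilon^2v/2$.

By Propositions 1.3 and 1.4, any subsequential limit $\Phi_x$ of $d(\tau(\varepsilon)+\cdot)$ satisfies
$$\Phi_x=k*(1-e^{-\Phi_x}),\qquad|\Phi_x(s)-xe^{\kappa s}|\le Cx^2e^{2\kappa s}.$$
Thus $\Phi_x(\cdot-\kappa^{-1}\log x)$ solves (1.7). This gives existence and convergence. Since $d$ increases with $x$, $\Phi$ is non-decreasing. Its limit at $+\infty$ is the positive root of $y=q(1-e^{-y})$, namely $q-p$. ∎

By the continuity theorem for Laplace transforms, under $\mathbb P^*$,
$$\varepsilon Z_{\tau(\varepsilon)+s}\Longrightarrow e^{\kappa s}W,\qquad\text{where }\ \mathbb E(e^{-xW})=e^{-\Phi(\kappa^{-1}\log x)}. \tag{1.8}$$
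In particular $\mathbb E(W)=1$ and $\mathbb P(W>0)=1-p/q$. Equation (1.7) is the classical equation for the martingale limit of the branching process with reproduction function $k$. The law of $W$ does not depend on $B$.

## 2 Consequences for the Hawkes process

### 2.1 Application to the number of families of a given size

**Theorem 2.1.** *Assume (M). For every $x>0$,*
$$L(z_c-\varepsilon)-L(z_c-x\varepsilon)\to\gamma\log x\qquad(\varepsilon\to0). \tag{2.1}$$
*Moreover, $n\nu_ne^{z_cn}\to\gamma$ as $n\to\infty$.*

*Proof.* It is enough to prove (2.1) for $x>1$. Write $\tau=\tau(\varepsilon)$ and
$$\Delta=u_{z_c-\varepsilon}-u_{z_c-x\varepsilon}=\int_\varepsilon^{x\varepsilon}m_{z_c-y}\,dy .$$
Then $0\le g_{z_c-\varepsilon}-g_{z_c-x\varepsilon}\le g_{z_c-\varepsilon}\Delta$.

We show that the mass of $\Delta$ stays near $\tau$. Proposition 1.6 gives $\int\Delta\le C\log x$. Since $\Delta\le x\varepsilon m$, Proposition 1.4 gives $\int_{-\infty}^{\tau-S}\Delta\le Cxe^{-\kappa S/2}$. On $(T,\infty)$ we have $\Delta\le h*(g_{z_c-\varepsilon}\Delta)$. So, with $p'$ and $R$ as in Proposition 1.5 and $S\ge R$,
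$$\int_{\tau+2S}^\infty\Delta\le p'\int_{\tau+S}^\infty\Delta+C\bar\mu(S)\log x .$$
The bounded non-increasing function $Q(S)=\limsup_{\varepsilon\to0}\int_{\tau+S}^\infty\Delta$ thus satisfies $Q(\infty)\le p'Q(\infty)$. Hence $Q(\infty)=0$.

We may therefore pass to the limit in (0.2) with Proposition 1.7. The left side of (2.1) tends to
$$\frac{\lambda q}{p}\int_{\mathbb R}\Big(e^{-\Phi(s)}-e^{-\Phi(s+\kappa^{-1}\log x)}\Big)ds=\frac{\lambda q}{p}\Big(1-\frac pq\Big)\frac{\log x}{\kappa}=\gamma\log x .$$

Now let $\Lambda_n(x)=L(z_c-x/n)-L(z_c-1/n)$ for $\operatorname{Re}x>0$. By Proposition 1.6, $|\Lambda_n'(x)|\le C/|x|$ and $|\Lambda_n''(x)|\le C/|x|^2$ on $n\Omega$. By (2.1) and Vitali's theorem, $\Lambda_n(x)\to-\gamma\log x$ locally uniformly in the half-plane. Hence $\Lambda_n''(x)\to\gamma/x^2$. Fourier inversion in (0.2) and dominated convergence give
$$n\nu_ne^{z_cn}=\frac1{2\pi}\int_{-\pi n}^{\pi n}\Lambda_n''(1+iy)\,e^{1+iy}dy\longrightarrow\frac{\gamma}{2\pi}\int_{\mathbb R}\frac{e^{1+iy}}{(1+iy)^2}\,dy=\gamma .$$
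∎

### 2.2 Application to the number of points

The passage from Theorem 2.1 to the law of $N$ follows the pattern of logarithmic combinatorial structures (Arratia, Barbour & Tavaré 2003). We include the short argument.

**Theorem 2.2.** *Assume (M), and let $B$ be a bounded Borel set of positive measure. Then $p-1-\log p<z_c<\infty$, and as $n\to\infty$,*
$$\mathbb P(N=n)\sim\ell(n)\,n^{\gamma-1}e^{-z_cn},\qquad\mathbb P(N\ge n)\sim\frac{\mathbb P(N=n)}{1-e^{-z_c}},$$
*where $\ell(n)=n^{-\gamma}e^{L(z_c-1/n)}/\Gamma(\gamma)$ is slowly varying.*

*Proof.* The bounds on $z_c$ are (1.1) and Lemma 1.2. Put $f_n=e^{z_cn}\mathbb P(N=n)$ and $S_n=f_0+\dots+f_n$. By (2.1), the function $\sum_nf_ne^{-\varepsilon n}=e^{L(z_c-\varepsilon)}$ is regularly varying at $0$ with index $-\gamma$. Karamata's Tauberian theorem gives
$$S_n\sim e^{L(z_c-1/n)}/\Gamma(1+\gamma).$$
Differentiating (0.2) yields $nf_n=\sum_{j=1}^na_jf_{n-j}$, where $a_j=j\nu_je^{z_cj}\to\gamma$. In particular $f_n\le CS_n/n$. So any fixed number of terms of the sum contributes $o(S_n)$, and $nf_n\sim\gamma S_n$. This is the first equivalence. The second follows by summation. ∎

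For an interval $B$ of length $T$, the rate $z_c$ tends to $p-1-\log p$ as $T\to\infty$. Indeed, for $t\le T$ the variable $Z_t$ counts all births up to time $t$ after the ancestor. If $z>p-1-\log p$, its Laplace transform tends to infinity with $t$, whereas the bound of Lemma 1.2 does not depend on $B$. So under (M), the exponent of Reynaud-Bouret & Roy is the best one valid for all intervals at once, but it is the true rate for none.

Two cases are explicit.

- If $h=(p/A)\mathbb 1_{(0,A]}$, then $\kappa=(q-p)/A$ and $\gamma=\lambda A/p$.
- If $h(t)=p\beta e^{-\beta t}$, then $\kappa=\beta(q-1)$. The function $x=h*w$ solves $x'=\beta\,(p(e^{z_cb+x}-1)-x)$. For $B=[-T,0]$, Proposition 1.3 forces $x(T)=q-p$, since this equilibrium is repelling. So $z_c$ is determined by
$$\beta T=\int_0^{q-p}\frac{dx}{p(e^{z_c+x}-1)-x}.$$

### 2.3 The slowly varying factor

The condition $\int th(t)dt<\infty$ characterizes the finiteness of the extinction time (Reynaud-Bouret & Roy 2007, Proposition 2.2). It also decides the behaviour of $\ell$. Put
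$$A(t)=\int_0^t\bar\mu,\qquad\chi=\kappa\int_0^\infty te^{-\kappa t}k(t)\,dt .$$

**Theorem 2.3.** *Assume (M). If $\int th(t)dt<\infty$, then $\ell(n)$ converges to a limit in $(0,\infty)$, and $\tau(1/n)-\kappa^{-1}\log n$ converges to a finite limit. Otherwise $\chi<1-p$, and*
$$\log\ell(n)\sim-\frac{\lambda w_*^2}{q-1}\Big(\frac1\chi-\frac1{1-p}\Big)A(\kappa^{-1}\log n)\longrightarrow-\infty .$$

For instance, if $h(t)=p\alpha(1+t)^{-1-\alpha}$ with $0<\alpha<1$, then $\log\ell(n)\sim-c(\log n)^{1-\alpha}$.

*Proof.* Note that $A(\infty)=\int th(t)dt$.

*Step 1: the speed of convergence of $g$.* On $[0,\infty)$ put
$$y=u-(q-p),\qquad\xi=e^y-1=(p/q)g-1,\qquad f=z_cb-w_*\bar\mu,$$
and extend these functions by $0$. Equation (0.1) becomes
$$\xi-k*\xi=f+(\xi-y), \tag{2.2}$$
where $\xi(t)\to0$ and $\xi-y=O(\xi^2)$.

The Fourier transform of $k$ never equals $1$. At $0$ it equals $q$. At $\omega\ne0$ it equals $(q/p)\int(e^{i\omega s}-1)(i\omega)^{-1}\rho(ds)$. This is real only if $\cos\omega s=1$ for $\rho$-almost every $s$, and then it is $0$.

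By Wiener's lemma, $\delta_0-k$ has a convolution inverse which is a finite signed measure on $\mathbb R$. Let $\Pi_0$ be its total variation measure. Choose $\eta<1/\Pi_0(\mathbb R)$ and $t_0$ such that $|\xi-y|\le\eta|\xi|+C\mathbb 1_{[0,t_0]}$. Then
$$|\xi|\le\Pi_0*(|f|+C\mathbb 1_{[0,t_0]})+\eta\,\Pi_0*|\xi| .$$
Since $\xi$ is bounded, iteration gives $|\xi|\le\Pi*(|f|+C\mathbb 1_{[0,t_0]})$ for a finite measure $\Pi$. As $\bar\mu$ is non-increasing,
$$\int_0^t|\xi|\le C(1+A(t)). \tag{2.3}$$

Integrating (2.2) over $[0,t]$ gives
$$(q-1)\int_0^t\xi=w_*A(t)+\frac qp\int_0^t\xi(s)\bar\mu(t-s)\,ds-\int_0^t(\xi-y)+O(1).$$
If $A(\infty)=\infty$, the last two integrals are $o(A(t))$, by (2.3) and because $\xi\to0$. In that case
$$\int_0^t\xi\sim\frac{w_*A(t)}{q-1}. \tag{2.4}$$

*Step 2: the growth of $m$.* Let $M(t)=e^{-\kappa t}m(t)$, $J(t)=e^{-\kappa t}k(t)$, and $\bar J(t)=\mathbb 1_{t>0}\int_t^\infty J$. On $(T,\infty)$ we have $M=J*((1+\xi)M)$. Hence $I=\bar J*((1+\xi)M)$ satisfies $I'=\xi M$ there.

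Since $\bar J(s)\le qe^{-\kappa s}$, Proposition 1.4 and dominated convergence give $I/M\to\int\bar J=\chi/\kappa$. Therefore $(\log I)'=(\kappa/\chi+o(1))\xi$. By (2.3), $\log M$ has a finite limit if $A(\infty)<\infty$. Otherwise
$$\log M(t)=\frac\kappa\chi\int_0^t\xi+o(A(t)). \tag{2.5}$$
For small $\varepsilon$ and $\tau=\tau(\varepsilon)$ we have $\kappa\tau=\log(1/\varepsilon)-\log M(\tau)$. This proves the assertion on $\tau$.

*Step 3: the expansion of $L$.* Let $z=z_c-\varepsilon$ and $V=\int_\tau^\infty w_z$. By (0.2),
$$\frac{L(z)-\gamma\log(1/\varepsilon)}{\lambda}=-\frac{w_*}{\kappa}\log M(\tau)+\frac qp\int_0^\tau\xi-\int_0^\tau(g-g_z)+V. \tag{2.6}$$
We have $0\le g-g_z\le C\varepsilon m$. So the third term has a finite limit, by Propositions 1.4 and 1.7.

Integrating (0.1) over $(\tau,\infty)$ gives
$$(1-p)V=\int_0^\tau w_z(\tau-s)\bar\mu(s)\,ds+\int_\tau^\infty(w_z-u_z). \tag{2.7}$$
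For each $\eta>0$ there is $S$ such that, for small $\varepsilon$,
$$|w_z-w_*|\le\eta\ \text{ on }[S,\tau-S],\qquad0\le w_z-u_z\le\eta w_z\ \text{ on }[\tau+S,\infty).$$
The first bound comes from Proposition 1.3 and $g-g_z\le C\varepsilon m$. The second comes from Proposition 1.5 with $p'$ close to $p$.

Suppose that $A(\infty)<\infty$. The first integral in (2.7) converges by dominated convergence, and $V$ is bounded. In the second integral, the part over $[\tau,\tau+S]$ converges and the rest is at most $C\eta$. So every term of (2.6) converges, and so does $\log\ell(n)$.

Suppose that $A(\infty)=\infty$. Then (2.7) gives $V\sim w_*A(\tau)/(1-p)$. By (2.4) and (2.5), the right side of (2.6), divided by $A(\tau)$, tends to
$$\frac{w_*}{q-1}\Big(\frac qp-\frac{w_*}\chi\Big)+\frac{w_*}{1-p}=-\frac{w_*^2}{q-1}\Big(\frac1\chi-\frac1{1-p}\Big).$$
Moreover $A(\tau(1/n))\sim A(\kappa^{-1}\log n)$, by (1.4) and the concavity of $A$.

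*Step 4: the sign.* Let $Y$ have law $s\rho(ds)/p$, let $X=e^{-\kappa Y}$, and let $G(x)=\int_0^1x^rdr$. By Fubini's theorem, the definitions of $\kappa$ and $\chi$ read
$$\mathbb E(G(X))=1/q,\qquad\chi=1-q\,\mathbb E(X).$$
The function $G$ is increasing and strictly concave, and $G(p/q)=1/q$. When $A(\infty)=\infty$, the variable $Y$ is not constant. Jensen's inequality then gives $\mathbb E(X)>p/q$, that is, $\chi<1-p$. ∎

### 2.4 Application to the families of an overcrowded window

Condition on $N=n$ and choose one of the $n$ points uniformly. Let $n_1$ be the number of points of its family in $B$, and let $-t_1$ be the birth date of its ancestor. Remove this family and repeat, to define $(n_2,t_2)$, and so on until no point is left.

**Theorem 2.4.** *Assume (M). Let $V_1,V_2,\dots$ have density $\gamma(1-x)^{\gamma-1}$ on $(0,1)$, and let $W_1,W_2,\dots$ have the law of $W$ given $W>0$, all independent. Put $P_i=V_i\prod_{j<i}(1-V_j)$. Given $N=n$, as $n\to\infty$,*
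$$\Big(\frac{n_i}{n},\ t_i-\tau(1/n)\Big)_{i\ge1}\Longrightarrow\Big(P_i,\ \frac1\kappa\log\frac{P_i}{W_i}\Big)_{i\ge1}$$
*in the sense of finite-dimensional distributions.*

The sequence $(P_i)$ is the size-biased ordering of the Poisson–Dirichlet law with parameter $\gamma$.

*Proof.* The families form a Poisson process, so Mecke's formula gives
$$\mathbb P(n_1=j,\ t_1\in dt\mid N=n)=\frac jn\,\frac{f_{n-j}}{f_n}\,\lambda g(t)\,\mathbb P^*(Z_t=j)\,dt .$$
It also shows that, given $(n_1,t_1)$, the remaining families have the law of the original process conditioned on $N=n-n_1$.

By Theorem 2.2, $f_{n-j}/f_n-(1-j/n)^{\gamma-1}\to0$, uniformly for $j/n$ in compact subsets of $(0,1)$. Let $\psi$ be continuous with compact support in $(0,1)\times\mathbb R$. By Proposition 1.3 and (1.8), the conditional mean of $\psi(n_1/n,\,t_1-\tau(1/n))$ tends to
$$\frac{\lambda q}{p}\int_{\mathbb R}\mathbb E\Big[\psi(e^{\kappa s}W,s)\,e^{\kappa s}W\,(1-e^{\kappa s}W)^{\gamma-1}\Big]ds .$$
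On $\{W>0\}$, which has probability $1-p/q$, substitute $x=e^{\kappa s}W$. The limit becomes
$$\int_0^1\mathbb E\big[\psi\big(x,\kappa^{-1}\log(x/W_1)\big)\big]\,\gamma(1-x)^{\gamma-1}dx .$$
The limiting measure is a probability, so the convergence is weak. This proves the case $i=1$. The general case follows by induction, applying it to the remaining $n-n_1$ points and using (1.4). ∎

## 3 Example of a delayed reproduction function

Monotonicity made $u$ settle at the constant $q-p$. With a delay before reproduction, $u$ can instead remain a train of narrow pulses, and the exponent changes. Let
$$J_0(y)=\tfrac34(1-y^2)_+,\qquad h(t)=pJ_0(t-D),$$
and keep the definition (0.3) of $\gamma$.

**Theorem 3.1.** *Let $D\ge5$. There is $p_0(D)>0$ such that, if $p<p_0(D)$ and $B=[-T,0]$ with $0<T\le1/5$, then $z_c<\infty$ and*
$$\sum_{j\le n}e^{z_cj}\,\mathbb P(N=j)\le Cn^{3\gamma/(D-1)}\qquad(n\ge1).$$

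The conclusion of Theorem 2.2 would make this sum $n^{\gamma+o(1)}$, so it fails here.

*Proof.* Put $H=\log(1/p)$ and $r=1/10$, and take $p$ small throughout. Apply Lemma 1.2 with $\delta=2r$, $c_0=0.7p$ and $K=2H/p$. It gives $z_c<\infty$, and $p\int_Iw\le2H$ for every interval $I$ of length $2r$. In particular $u$ is bounded.

*Step 1: the pulses.* Let $t_0=r$. Given $t_j$, put $I_j=[t_j-r,t_j+r]$, and let $t_{j+1}-D$ be the barycentre of $w(s)ds$ on $I_j$. Thus $|t_{j+1}-t_j-D|\le r$. Define
$$Y_j(z)=p\int_{I_j}w_z,\qquad Y_j=Y_j(z_c)\le2H,\qquad F_j(t)=p\int_{I_j}J_0(t-D-s)w(s)\,ds .$$
For $s\in I_j$ and $t\in I_{j+1}$ we have
$$J_0(t-D-s)\ge J_0(3r)\ge1/2. \tag{3.1}$$
So every $Y_j$ is positive and the barycentres exist.

The function $F_j$ is supported within distance $1+2r$ of $t_{j+1}$, so these supports are disjoint. For $|t-t_{j+1}|\le1-2r$,
$$F_j(t)=G_j-\tfrac34Y_j(t-t_{j+1})^2,\qquad G_j=F_j(t_{j+1})\le\tfrac34Y_j .$$
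Beyond distance $2r$, $F_j$ is non-increasing as one moves away from $t_{j+1}$. Hence $F_j\le(1-r^2)G_j$ outside $I_{j+1}$.

For $|t-t_{j+1}|\le H^{-1/2}$ we have $u\ge F_j\ge G_j-3/2$. Therefore
$$2H\ge Y_{j+1}\ge2pH^{-1/2}(e^{G_j-3/2}-1),$$
which gives $G_j\le H+2\log H$. Consequently $F_j\le H-1$ outside $I_{j+1}$.

We claim that $pw\le1$ outside $\bigcup_jI_j$. This is true on $(-\infty,0)$. If it is true on $(-\infty,s)$, then
$$u\le z_cb+1+\sum_jF_j\qquad\text{on }(-\infty,s+D-1).$$
Outside $\bigcup_jI_j$ the right side is at most $H$, so $pw\le1$ there. The claim follows by induction.

*Step 2: a small pulse ends the train.* Let $0\le z\le z_c$. Since $w_z\le w$, we have $u_z\le1+\frac34Y_j(z)$ on the support of $F_j$, and $u_z\le1$ on the part of $(T,\infty)$ outside all these supports.

Suppose that $Y_j(z)\le H$ for some $j$. Then $Y_{j+1}(z)\le2rp\,e^{1+3H/4}\le H$, and so on. Hence $pg_z\le ep^{1/4}\le1/2$ after $s=t_j+2$, and Lemma 1.1 gives $z<z_c$. In particular,
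$$Y_j>H\quad\text{for all }j. \tag{3.2}$$
Under the same supposition, $w_z\le g_zu_z$ gives
$$p\int_s^\infty w_z\le\frac12\int_s^\infty u_z\le\frac p2\int_{s-D-1}^\infty w_z .$$
So $\int_s^\infty w_z\le C$. Together with Step 1, this yields
$$L(z)\le\frac\lambda p(2H+D+1)\,j+C. \tag{3.3}$$

*Step 3: the length of the train.* Let $z=z_c-\varepsilon$ with $0<\varepsilon\le1$, and put $\Delta_j=Y_j-Y_j(z)$. Then $\Delta_0\ge pT\varepsilon$. By (3.1), $u-u_z\ge\Delta_j/2$ on $I_{j+1}$, so
$$\Delta_{j+1}\ge Y_{j+1}(1-e^{-\Delta_j/2}).$$
If $\Delta_j\le2$, this and (3.2) give $\Delta_{j+1}\ge H\Delta_j/4$. If $\Delta_j>2$, it gives $Y_{j+1}(z)\le Y_{j+1}/e\le H$. So $Y_j(z)\le H$ for some $j\le\log(1/\varepsilon)/\log(H/4)+C$. By (3.3),
$$L(z_c-\varepsilon)\le\gamma'\log(1/\varepsilon)+C,\qquad\gamma'=\frac{\lambda(2H+D+1)}{p\log(H/4)} .$$

Finally, $h$ vanishes before $D-1$, so $\kappa\le(\log q)/(D-1)$. Also $q\sim H$ as $p\to0$. Hence $\limsup_{p\to0}\gamma'/\gamma\le2/(D-1)$. The sum in the theorem is at most $e^{1+L(z_c-1/n)}$, which concludes the proof. ∎
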